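# A nearly first order numerical procedure for minimizing the maximum cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, over a finite horizon, of the maximum of a cost along a controlled trajectory in $\mathbb R^r$. The dynamics are bounded and Lipschitz, the cost is Lipschitz, and the control set is finite. The scheme of Di Marco and González has an error of order $\sqrt k$ when the time and space steps are of order $k$. We give a different procedure which, on a bounded region and with the same steps, has error $O(k\log(1/k))$. At every node it also returns a step control that is optimal within this error. The procedure uses random numbers, which affect its running time but not its error bound. An accuracy $\varepsilon$ costs $\varepsilon^{-r-2}$ expected operations up to logarithmic factors, instead of $\varepsilon^{-2r-2}$. Among procedures that read the data only at the nodes, the rate is optimal up to the logarithm.

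**Keywords:** *minimax problems, Bellman equation, error estimates, computational complexity, nearly optimal controls.*

**AMS Classification:** Primary: 49M25, 49K35. Secondary: 65M15, 65Y20.

# 1 Introduction and description of the problem

## 1.1 Description of the problem

A measurable control $\alpha$ with values in $A$ drives the system
$$
y'(s)=g(y(s),\alpha(s)),\quad t\le s\le T,\qquad y(t)=x\in\mathbb R^r. \tag{1}
$$
Its cost and the value function are
$$
J(t,x,\alpha)=\operatorname*{ess\,sup}_{t\le s\le T}f(y(s),\alpha(s)),\qquad u(t,x)=\inf_\alpha J(t,x,\alpha), \tag{2}
$$
with the convention $J(T,x,\alpha)=f(x,\alpha(T))$. The Bellman equation of this problem was obtained in [3].

Di Marco and González [12, Theorem 3.2], [13] approximate $u$ by dynamic programming with linear finite elements. With time and space steps of order $k$ they prove the error bound $C\sqrt k$, and they show that it is sharp for their scheme. An accuracy $\varepsilon$ therefore costs of the order of $\varepsilon^{-2r-2}$ operations.

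The exponent $1/2$ is also the classical one for monotone schemes [8] and for filtered schemes [6]. The better uniform rates that we know of concern integral costs and need more hypotheses. With semiconcave data the rate $k^{2/3}$ is obtained in [14], which corresponds to $\varepsilon^{-3r/2-1}$ operations. The first order bound of [11] assumes convexity, and its constant depends on difference quotients of the computed controls. The bound of [1] contains the oscillation of the control. For convergence criteria for nonmonotone schemes, see [4].

We keep the hypotheses of [12] and replace the backward recursion by a sequence of linear games. The results are as follows.

In §2, we construct a test that compares $u$ with a given level at many nodes at once.

In §3, we use it to compute values and controls with error $Ck\log(1/k)$ on a bounded region. The expected work for an accuracy $\varepsilon$ is $\varepsilon^{-r-2}$ up to logarithms. This exponent is smaller than $2r+2$ for every $r\ge1$, and smaller than $3r/2+1$ for $r\ge3$.

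In §4, we obtain the same exponents when the functional contains an integral term.

In §5, we give lower bounds for the error and for the work.

Several ingredients are known. The duality between subsolutions and flows is that of [20]. Its discretizations usually give errors in an integral norm [10, 16]. The perturbation of the velocities follows Krylov's shaking of coefficients [17], and the games are solved by the algorithm of [18, 15]. Extracting trajectories from flows goes back to [19], and random walks serve this purpose on graphs in [2]. Our reflection step resembles overrelaxation in Monte Carlo methods [9]. Two further ideas come from graph algorithms: repeatedly removing settled nodes [5], and bisecting the levels of a bottleneck problem [7]. Our contribution is a high order discrete game in which either player's strategy yields a pointwise statement about (2), although $u$ is only Lipschitz (Lemmas 2.2–2.4).

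## 1.2 The value function

### 1.2.1 Technical assumptions

We write $|\cdot|$ for the Euclidean norm, $d=r+1$, and $z=(t,x)\in\mathbb R^d$. For all $x,\hat x\in\mathbb R^r$ and $a\in A$ we assume:

**A₁)** $|g(x,a)|\le M_g$ and $|g(x,a)-g(\hat x,a)|\le L_g|x-\hat x|$.

**A₂)** $|f(x,a)-f(\hat x,a)|\le L_f|x-\hat x|$, with $L_f>0$.

**A₃)** $A$ is finite, with $|A|$ elements.

The main theorem of [12] is also proved on $\mathbb R^r$ with $A$ finite (see its Remark 3.2). We assume no convexity, controllability or semiconcavity.

Given $X\ge1$, we approximate $u$ on
$$
Q=\{(t,x):0\le t\le T,\ |x|_\infty\le X+M_gt\}.
$$
Trajectories starting in $Q$ stay there until time $T$.

**Note 1.1** The constants $C$ and $k_0$ depend only on $r,T,X,M_g,L_g,L_f$, which are known to the procedure. Each of the following counts as one operation: real arithmetic, a comparison, an integer part, an exponential or logarithm, a table access, an evaluation of $f$ or $g$, and a uniform draw from $[0,1]$. We abbreviate $N_A=|A|\log(2|A|)$.

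### 1.2.2 Properties of the value function

Since (1) is autonomous, we parametrize controls by elapsed time. A *step control* is right continuous and has finitely many intervals of constancy, called pieces.

**Definition 1.1** Let $z=(t,x)$ with $t\ge-1$, and let $H=(T-t)^+$. A control $\alpha:[0,H]\to A$ is *$c$-safe at $z$* if its trajectory from $y(0)=x$ satisfies $f(y(s),\alpha(s))\le c$ for every $s\in[0,H]$.

Put $L=L_f\,(M_g+e^{L_g(T+1)})$.

**Lemma 1.1**

(a) *The formula $u(z)=\inf\{c:\text{some control is }c\text{-safe at }z\}$ agrees with (2) and extends $u$ to all $t\ge-1$. Moreover, $u(t,x)\ge\min_af(x,a)$.*

(b) *Let $t,t'\ge-1$. A control that is $c$-safe at $z$ becomes $(c+L|z-z'|)$-safe at $z'$ when it is truncated, or prolonged by its last value. In particular, $u$ is $L$-Lipschitz.*

(c) *Along the trajectory of a $c$-safe control, $u(t+s,y(s))\le c$.*

The proofs of this lemma and of Lemma 2.1 are in the Appendix. We call the operation in (b) a *transfer*. It does not increase the number of pieces.

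# 2 A discrete test for a level of the cost

## 2.1 Elements of the discrete problem

### 2.1.1 The grid

Let $k=T/\mu$ with $\mu$ an integer. The *nodes* are the points of $k\mathbb Z^d$. Set
$$
q=\lceil\log(1/k)\rceil,\qquad R=12qk,\qquad P=(49q)^d,
$$
$$
M=1+r(M_g+1),\qquad \Lambda=32(T+1)P,\qquad n=\lceil8\Lambda MP/k\rceil.
$$
We choose $k_0\le1/e$ so that every $k\le k_0$ satisfies
$$
4R\le1,\qquad L_gR\le1,\qquad \sqrt d\,k\le R,\qquad 32\Lambda MPk\le1, \tag{3}
$$
and we assume $k\le k_0$. A ball of radius $2R$ contains at most $P$ nodes.

Let $V_k$ be the set of nodes in $Q$, and $V_k^+$ the set of nodes within distance $3R$ of $V_k$. Then $|V_k^+|\le Ck^{-d}$. Rounding $t$ upwards and the coordinates of $x$ towards zero shows that every point of $Q$ is within distance $R$ of $V_k$. Hence $V_k^+$ contains all nodes within distance $2R$ of $Q$.

### 2.1.2 Differences and kernel

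For the coordinate vectors $e_0,\dots,e_r$ we use the central differences of order $2q$:
$$
D_i\varphi(z)=\frac1k\sum_{l=1}^q\gamma_l\,[\varphi(z+lke_i)-\varphi(z-lke_i)],\qquad
\gamma_l=\frac{(-1)^{l+1}(q!)^2}{l\,(q-l)!\,(q+l)!}.
$$
Note that $|\gamma_l|\le1$. We write $D=(D_0,\dots,D_r)$. The points $z\pm lke_i$ form the *stencil* of $z$. We also define
$$
\rho(z)=\big((1-|z|^2/R^2)^+\big)^{2q+2},\qquad I=\int_{\mathbb R^d}\rho .
$$

**Lemma 2.1**

(a) *We have $|D_i\rho-\partial_i\rho|\le4k$, and this difference vanishes for $|z|>2R$.*

(b) *We have $|\nabla\rho|\le1/k$, and a ball of radius $2R$ has volume at most $PI$.*

### 2.1.3 Tables

Let $\psi_0(t,x)=\min_af(x,a)+L(T-t)^+$.

**Definition 2.1** Let $\Delta\ge LR$. A *table of accuracy $\Delta$* assigns to each $\zeta\in V_k^+$ a number $\psi(\zeta)$ and a step control that is $\psi(\zeta)$-safe at $\zeta$, with
$$
\psi(\zeta)\le\min\{\psi_0(\zeta),\,u(\zeta)+\Delta\}.
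$$

Every table satisfies $u\le\psi$. The function $\psi_0$ gives a table of accuracy $\Delta_0=L(T+1)$: take a minimizer of $f(x,\cdot)$ and transfer it from $(\max\{t,T\},x)$.

### 2.1.4 The discrete game

For the rest of §2 we fix a table $\psi$ of accuracy $\Delta$ and a level $\lambda\in\mathbb R$. The *target* and the *band* are
$$
Z=\{\zeta\in V_k^+:\psi(\zeta)\le\lambda\},\qquad
\mathcal B=\{\zeta\in V_k^+:|\psi(\zeta)-\lambda|\le2\Delta\}.
$$
A *move* $\nu$ consists of a node $\zeta_\nu=(t_\nu,\xi_\nu)\in\mathcal B$, an action $a_\nu$ with $f(\xi_\nu,a_\nu)\le\lambda$, and a sign vector $\eta_\nu\in\{-1,1\}^r$. Its direction is
$$
v_\nu=\big(1,\ g(\xi_\nu,a_\nu)+L_gR\,\eta_\nu\big).
$$
Both $v_\nu$ and the vectors $(1,g(x,a))$ have $\ell^1$ norm at most $M$.

A *potential* is a function $\varphi:k\mathbb Z^d\to[0,1]$ that vanishes on $Z$. A *flow* is a family of numbers $m_\nu\ge0$ with $\sum_\nu m_\nu\le1$. For a nonempty set $S\subset V_k$ define
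$$
\Gamma_S(\varphi,m)=\frac1{|S|}\sum_{\zeta\in S}\varphi(\zeta)+\Lambda\sum_\nu m_\nu\,v_\nu\cdot D\varphi(\zeta_\nu). \tag{4}
$$
Only the values of $\varphi$ on $S$ and on the stencils of the band enter (4). We solve this game with the following result. The method is due to Sherman [18], and the form quoted here to Jambulapati and Tian [15].

**Theorem 2.1 ([15])** *Let $K\in\mathbb R^{n_1\times n_2}$ have $n_3$ nonzero entries and rows of $\ell^1$ norm at most $\beta$. Let $\Gamma(w,m)=m^\top Kw+p_1^\top m+p_2^\top w$, where $w\in[-1,1]^{n_2}$ and $m$ is a probability vector in $\mathbb R^{n_1}$. For $\delta>0$, a deterministic algorithm finds $(\hat w,\hat m)$ with*
$$
\max_w\Gamma(w,\hat m)-\min_m\Gamma(\hat w,m)\le\delta
$$
*in $O\big((n_1+n_2+n_3)(1+\beta\delta^{-1}\log n_1)\big)$ operations.*

We apply it with $\varphi=(1+w)/2$ outside $Z$, one row for each move, and one additional zero row. Then
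$$
n_1+n_2+n_3\le Cq|A|(|\mathcal B|+|S|),\qquad \beta\le2\Lambda Mq/k,\qquad\log n_1\le Cq\log(2|A|).
$$
With $\delta=1/4$ we obtain a pair $(\hat\varphi,\hat m)$ in at most
$$
CN_A(|\mathcal B|+|S|)\,q^{d+3}/k \tag{5}
$$
operations. We then compute $\min_m\Gamma_S(\hat\varphi,m)$ by inspecting the moves. According to whether it is at least $1/4$ or not, we know that one of the following holds:
$$
\Gamma_S(\hat\varphi,m)\ge1/4\quad\text{for every flow }m, \tag{6}
$$
$$
\Gamma_S(\varphi,\hat m)\le1/2\quad\text{for every potential }\varphi. \tag{7}
$$

## 2.2 Lower bounds from potentials

**Lemma 2.2** *Assume (6). Then $\hat\varphi\ge1/8$ at $|S|/8$ or more nodes of $S$, and $u\ge\lambda-2LR$ at each of these nodes.*

**Proof:** Taking $m=0$ in (6), the mean of $\hat\varphi$ on $S$ is at least $1/4$. Since $\hat\varphi\le1$, the first assertion follows. Taking $m$ concentrated on one move gives
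$$
v_\nu\cdot D\hat\varphi(\zeta_\nu)\ge-1/\Lambda\quad\text{for every }\nu. \tag{8}
$$

Let $\zeta_0=(t_0,x_0)\in S$ satisfy $\hat\varphi(\zeta_0)\ge1/8$, and suppose that $u(\zeta_0)<\lambda-2LR$. Choose a $(\lambda-2LR)$-safe control $\alpha$ at $\zeta_0$. Its trajectory $z(s)=(t_0+s,y(s))$, $0\le s\le T-t_0$, lies in $Q$. We claim that, for almost every $s$,
$$
z'(s)\cdot D\hat\varphi(\zeta)\ge-1/\Lambda\quad\text{for all nodes }\zeta=(t,\xi)\text{ with }|\zeta-z(s)|\le R. \tag{9}
$$
Such a node and its stencil belong to $V_k^+$. By A₂ and Lemma 1.1,
$$
f(\xi,\alpha(s))\le\lambda-LR,\qquad\psi(\zeta)\le u(\zeta)+\Delta\le\lambda+\Delta. \tag{10}
$$
There are two cases.

- If $\psi(\zeta)\ge\lambda-2\Delta$, then $(\zeta,\alpha(s),\eta)$ is a move for every $\eta$. Since $|g(y(s),\alpha(s))-g(\xi,\alpha(s))|_\infty\le L_gR$, the vector $z'(s)$ is a convex combination of the directions of these moves. So (8) gives (9).
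- If $\psi(\zeta)<\lambda-2\Delta$, every $\zeta'$ in the stencil satisfies $\psi(\zeta')\le u(\zeta)+LR+\Delta\le\psi(\zeta)+2\Delta<\lambda$. The stencil lies in $Z$, so $D\hat\varphi(\zeta)=0$.

Now put $\Phi(z)=\sum_\zeta\rho(z-\zeta)\hat\varphi(\zeta)$, where the sum is over all nodes. This is a $C^1$ function, and $\Phi(\zeta_0)\ge1/8$. A change of the summation index gives
$$
\sum_\zeta(D_i\rho)(z-\zeta)\,\hat\varphi(\zeta)=\sum_\zeta\rho(z-\zeta)\,D_i\hat\varphi(\zeta).
$$
By Lemma 2.1(a), the left side differs from $\partial_i\Phi(z)$ by at most $4kP$. Using (9), $0\le\rho\le1$ and (3), we get
$$
\frac d{ds}\Phi(z(s))\ge-\frac P\Lambda-4kMP\ge-\frac{2P}\Lambda\quad\text{a.e.}
$$
Hence $\Phi(z(T-t_0))\ge1/8-2TP/\Lambda\ge1/16$.

On the other hand, a node $\zeta=(t,\xi)$ within distance $R$ of $z(T-t_0)$ has $t\ge T-R$. The first inequality in (10) holds for every $s$, so $\psi(\zeta)\le\psi_0(\zeta)\le\lambda$. All these nodes lie in $Z$, and $\Phi(z(T-t_0))=0$. This is a contradiction. □

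## 2.3 Step controls from flows

### 2.3.1 Definition of the random walk

For each move define
$$
\omega_\nu(z)=\big(v_\nu\cdot\nabla\rho(z-\zeta_\nu)\big)^+,\qquad
\sigma_\nu(z)=z-2\,\frac{v_\nu\cdot(z-\zeta_\nu)}{|v_\nu|^2}\,v_\nu .
$$
The map $\sigma_\nu$ is the reflection in the hyperplane through $\zeta_\nu$ orthogonal to $v_\nu$. If $\omega_\nu(z)>0$, then $|z-\zeta_\nu|<R$ and $v_\nu\cdot(z-\zeta_\nu)<0$. In that case
$$
\sigma_\nu(z)=z+\tau v_\nu,\qquad0<\tau\le2R,\qquad|\sigma_\nu(z)-\zeta_\nu|<R. \tag{11}
$$
Thus the reflection goes forward in time, exactly in the direction of the move.

Let $\mathcal Z$ be the union of the closed balls of radius $R$ centred in $Z$, and let $W=\sum_\nu\hat m_\nu\omega_\nu$. The *walk from $\zeta\in S$* is defined as follows.

1. Draw $z_0$ with density $\rho(\cdot-\zeta)/I$.
2. If $z_j\in\mathcal Z$ or $W(z_j)=0$, put $z_{j+1}=z_j$.
3. Otherwise choose $\nu$ with probability $\hat m_\nu\omega_\nu(z_j)/W(z_j)$, and put $z_{j+1}=\sigma_\nu(z_j)$.

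The walk *succeeds* if $z_n\in\mathcal Z$. Its points are never rounded to the grid, so no interpolation error accumulates along it.

### 2.3.2 Properties of the random walk

Put $\kappa=1+2M_g+\sqrt r$ and $C_1=L\,(1+\kappa+\kappa L_g(T+2))$. Note that $C_1\ge2L$.

**Lemma 2.3** *A successful walk from $\zeta$ yields a step control that is $(\lambda+C_1R)$-safe at $\zeta$. It has at most $n$ more pieces than one of the controls in the table.*

**Proof:** All points of the walk are within distance $4R$ of $Q$, so their times lie in $[-1,T+1]$.

Consider a step (11) from $z=(t,x)$ to $z'=(t+\tau,x')$. Suppose that we have a $c$-safe step control at $z'$, with $c\ge\lambda+\kappa LR$. Let $y$ be the trajectory from $x$ under the constant action $a_\nu$. On $[0,\tau]$ we have $|y(s)-\xi_\nu|\le(1+2M_g)R$. Therefore
$$
f(y(s),a_\nu)\le\lambda+\kappa LR\le c,\qquad|y(\tau)-x'|\le\kappa L_gR\,\tau .
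$$
If $t+\tau>T$, the constant $a_\nu$ is $c$-safe at $z$. Otherwise, use $a_\nu$ on $[0,\tau)$ and then the control transferred from $z'$ to $(t+\tau,y(\tau))$. In both cases we obtain a control that is $(c+\kappa LL_gR\,\tau)$-safe at $z$.

The point $z_n$ is within distance $R$ of a node of $Z$. A transfer from that node gives a $(\lambda+\kappa LR)$-safe control at $z_n$. We now go backwards along the walk. The durations $\tau$ add up to at most $T+2$, and a last transfer from $z_0$ to $\zeta$ adds at most $LR$. This gives the constant $C_1$. □

**Lemma 2.4** *Assume (7), and run one walk from each node of $S$. The expected number of successful walks is at least $|S|/4$.*

**Proof:** Let $F_j(z)$ be the probability that $z_j\notin\mathcal Z$ when $z_0=z$. These Borel functions are nonincreasing in $j$ and vanish on $\mathcal Z$. Put $F=\frac1n\sum_{j=0}^{n-1}F_j$. Then
$$
\sum_\nu\hat m_\nu\,\omega_\nu(z)\,[F(\sigma_\nu(z))-F(z)]\ge-W(z)/n\quad\text{for all }z. \tag{12}
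$$
Indeed, the left side is nonnegative if $z\in\mathcal Z$ or $W(z)=0$. Otherwise the Markov property shows that it equals $W(z)(F_n(z)-F_0(z))/n$.

We test (7) with
$$
\varphi(\zeta)=\frac1I\int\rho(z-\zeta)F(z)\,dz .
$$
This is a potential, because $0\le F\le1$ and $F=0$ on $\mathcal Z$. Since $F\ge F_n$, the walk from $\zeta$ fails with probability at most $\varphi(\zeta)$.

The differences are antisymmetric, so $D\varphi(\zeta)=-I^{-1}\int(D\rho)(z-\zeta)F(z)\,dz$. By Lemma 2.1,
$$
v_\nu\cdot D\varphi(\zeta_\nu)\ge-\frac1I\int v_\nu\cdot\nabla\rho(z-\zeta_\nu)\,F(z)\,dz-4kMP. \tag{13}
$$
The involution $\sigma_\nu$ preserves Lebesgue measure. Since $\rho$ is radial, it changes the sign of $v_\nu\cdot\nabla\rho(z-\zeta_\nu)$. This function thus equals $\omega_\nu(z)-\omega_\nu(\sigma_\nu(z))$, and
$$
-\int v_\nu\cdot\nabla\rho(z-\zeta_\nu)\,F(z)\,dz=\int\omega_\nu(z)\,[F(\sigma_\nu(z))-F(z)]\,dz. \tag{14}
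$$
Lemma 2.1(b) gives $\int W\le MPI/k$. From (12)–(14), (3) and the choice of $n$,
$$
\Lambda\sum_\nu\hat m_\nu\,v_\nu\cdot D\varphi(\zeta_\nu)\ge-\frac{\Lambda MP}{kn}-4\Lambda MPk\ge-\frac14 .
$$
By (7), the mean of $\varphi$ on $S$ is at most $3/4$. □

## 2.4 The level test

Given $S\subset V_k$, repeat the following *pass* until $S$ is empty.

1. Solve the game (4) as in §2.1.4.
2. In case (6), *reject* the nodes of $S$ where $\hat\varphi\ge1/8$. In case (7), run one walk from each node of $S$, and *accept* the nodes whose walk succeeds.
3. Remove the rejected or accepted nodes from $S$.

**Proposition 2.1** *The test stops with probability one. At every rejected node, $u\ge\lambda-2LR$. At every accepted node it provides a $(\lambda+C_1R)$-safe step control. Apart from copying controls from the table, its expected work is at most*
$$
CN_A(|\mathcal B|+|S|)\,q^{3d+2}/k.
$$

**Proof:** The assertions about the nodes are Lemmas 2.2 and 2.3.

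Let $S_j$ be the set left after $j$ passes. By Lemmas 2.2 and 2.4, the expectation of $|S_{j+1}|$, given the past, is at most $\frac78|S_j|$. Hence $S_j\ne\emptyset$ with probability at most $\min\{1,(7/8)^j|S|\}$. Summing over $j$, the expected number of passes is at most $C(1+\log|S|)\le Cq$.

The point $z_0$ can be drawn by rejection sampling from a cube of side $2R$. By Lemma 2.1(b) this takes $O(P)$ expected trials. Each step of a walk inspects at most $P$ nodes and their moves, at a cost of $C|A|q^{d+1}$. Since $n\le Cq^{2d}/k$, a walk has expected cost at most $C|A|q^{3d+1}/k$. Adding (5) and multiplying by the expected number of passes gives the bound. □

# 3 Fully discrete solutions

## 3.1 Definition of the fully discrete solution

A *round* turns a table $\psi$ of accuracy $\Delta$ into a table $\psi'$.

1. To each $\zeta\in V_k$ assign the level $\lambda(\zeta)\in\frac\Delta3\mathbb Z$ determined by
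$$
\Delta/3<\psi(\zeta)-\lambda(\zeta)\le2\Delta/3. \tag{15}
$$
2. For each level $\lambda$ that occurs, run the test with the table $\psi$ and $S=\{\zeta:\lambda(\zeta)=\lambda\}$.
3. Put $\psi'(\zeta)=\psi(\zeta)$ at rejected nodes, and $\psi'(\zeta)=\min\{\psi(\zeta),\lambda(\zeta)+C_1R\}$ at accepted nodes.
4. For $\zeta\in V_k^+\setminus V_k$, choose $\zeta'\in V_k$ within distance $3R$, and put $\psi'(\zeta)=\min\{\psi(\zeta),\psi'(\zeta')+3LR\}$.

With each new value we store the corresponding control: the old one, the one given by the test, or the one transferred from $\zeta'$.

**Lemma 3.1** *The new table has accuracy $\frac23\Delta+C_2R$, where $C_2=C_1+6L$.*

**Proof:** The stored controls are $\psi'$-safe, and $\psi'\le\psi\le\psi_0$. At a rejected node, (15) and Proposition 2.1 give
$$
\psi'\le\lambda+\tfrac23\Delta\le u+\tfrac23\Delta+2LR.
$$
At an accepted node,
$$
\psi'\le\psi-\tfrac13\Delta+C_1R\le u+\tfrac23\Delta+C_1R.
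$$
As $u$ is $L$-Lipschitz, step 4 adds at most $6LR$ to these errors. □

**Definition 3.1** Start from $\psi_0$ and $\Delta_0$, and perform $3q$ rounds, updating the accuracy by Lemma 3.1. The final table is the *fully discrete solution* $u_k$. Its controls are denoted by $\alpha_\zeta$.

The procedure evaluates $f$ and $g$ only at grid points.

## 3.2 Central result

**Theorem 3.1** *Assume A₁–A₃ and let $k=T/\mu\le k_0$. The procedure stops with probability one. Whenever it stops,*
$$
u(\zeta)\le J(\zeta,\alpha_\zeta)\le u_k(\zeta)\le u(\zeta)+Ck\log(1/k)\qquad\text{for all }\zeta\in V_k. \tag{16}
$$
*The expected number of operations, including the writing of all the controls, is at most*
$$
C\,|A|\log(2|A|)\;k^{-r-2}\log^{3r+6}(1/k). \tag{17}
$$

**Proof:** The first two inequalities hold because $\alpha_\zeta$ is $u_k(\zeta)$-safe. We have $(2/3)^{3q}\le e^{-q}\le k$. By Lemma 3.1, the final accuracy is at most
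$$
(2/3)^{3q}\Delta_0+3C_2R\le\big(L(T+1)+36C_2q\big)\,k.
$$
This proves (16).

Within a round, the sets $S$ are disjoint. The levels are spaced by $\Delta/3$, so each node belongs to at most $13$ bands, which can be read from its value of $\psi$. Therefore the sum of $|\mathcal B|+|S|$ over the levels is at most $14|V_k^+|\le Ck^{-d}$. By Proposition 2.1, the tests of one round have expected cost at most $CN_Aq^{3d+2}k^{-d-1}$.

By Lemma 2.3, no control ever has more than $1+3qn\le Cq^{2d+1}/k$ pieces. Copying the controls and performing step 4 therefore fit within the same bound. There are $3q$ rounds and $d=r+1$, which gives (17). □

**Corollary 3.1** *Assume A₁–A₃ and let $\varepsilon>0$ be small enough. In at most $CN_A\,\varepsilon^{-r-2}\log^{4r+8}(1/\varepsilon)$ expected operations one obtains a table that gives, at every $z\in Q$, the value $u(z)$ within $\varepsilon$ and an $\varepsilon$-optimal step control.*

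**Proof:** Transfer to $z$ the control of a node of $V_k$ within distance $R$. This adds at most $2LR$ to the error in (16). Choose $k$ as a small multiple of $\varepsilon/\log(1/\varepsilon)$. □

Random numbers are unnecessary when a single value is wanted.

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, the value of $u$ at one given node $\zeta\in V_k$ can be computed deterministically, with error $Ck\log(1/k)$ and work bounded by (17).*

**Proof:** Solve the game with the table $\psi_0$, the set $S=\{\zeta\}$ and a level $\lambda$. In case (6), Lemma 2.2 gives $u(\zeta)\ge\lambda-2LR$. In case (7), a successful walk exists by Lemma 2.4, so $u(\zeta)\le\lambda+C_1R$ by Lemma 2.3. The walk need not be generated. Now bisect $[\psi_0(\zeta)-\Delta_0,\psi_0(\zeta)]$ $2q$ times. This locates $u(\zeta)$ in an interval of length at most $\Delta_0k+(C_1+2L)R$, and each bisection costs (5). □

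**Remark 3.1** The constant in (16) does not depend on $A$. Suppose that $A$ is a compact subset of a Euclidean space and that $f,g$ are also uniformly Lipschitz in $a$. By Gronwall's inequality, replacing $A$ by a finite $k$-net changes $u$ by $O(k)$. The rate (16) is thus preserved, and (17) holds with $|A|$ the size of the net.

# 4 Generalization to accumulated costs

Consider the functional
$$
\hat J(t,x,\alpha)=\operatorname*{ess\,sup}_{t\le s\le T}\Big\{\int_t^sb(y,\alpha)+f(y(s),\alpha(s))\Big\},
$$
with value function $\hat u$. The rate $\sqrt k$ is given for it in [12, Theorem 4.1].

**Theorem 4.1** *Assume A₁–A₃, $|f|\le M_f$, $|b|\le M_b$, and that $b$ is $L_b$-Lipschitz in $x$. There is a procedure for which Theorem 3.1 holds with $\hat J,\hat u$ in place of $J,u$, and with the exponent $3r+10$ on the logarithm in (17). The constants $C,k_0$ depend also on $M_f,M_b,L_b$.*

**Proof:** Add a state $\theta$ with $\theta'=b(y,\alpha)$, and take $f(x,a)+\theta$ as the cost. The enlarged problem satisfies A₁–A₃, and its value is $\hat u(t,x)+\theta$. In this proof $M_g,L,C_1,C_2,\Delta_0$ refer to the enlarged problem; in particular $L\ge1$. Increase $X$ so that $X\ge M_f+2\Delta_0$. We write $Q,V_k,V_k^+$ for the projections of the enlarged sets along $\theta$.

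A control is $c$-safe at $(z,0)$ exactly when it is $(c+\theta)$-safe at $(z,\theta)$. So we can use tables of the form $\psi(\zeta)+\theta$, stored only for $\zeta\in V_k^+$. The initial table has this form. Every table has accuracy $\Delta_0$, so we may always take $\Delta\le\Delta_0$.

*One round.* Since $\Delta\ge LR\ge3k$, for each $\zeta\in V_k$ we can choose $\theta_\zeta\in k\mathbb Z$ with
$$
\Delta/3<\psi(\zeta)+\theta_\zeta\le2\Delta/3.
$$
As $|\psi|\le M_f+\Delta_0$, we have $|\theta_\zeta|\le X$, so $(\zeta,\theta_\zeta)$ is a node of the enlarged region. Run a single test, at level $0$, on these nodes. Rejection gives $\hat u(\zeta)\ge-\theta_\zeta-2LR$. Acceptance gives a $(-\theta_\zeta+C_1R)$-safe control at $(\zeta,0)$. Steps 3 and 4 of §3.1, and the proof of Lemma 3.1, now apply with $\lambda(\zeta)=-\theta_\zeta$.

The band has at most $(4\Delta/k+1)|V_k^+|$ nodes. If $\Delta\le CR$, this is at most $Cqk^{-r-1}$. Proposition 2.1 with $d=r+2$ then bounds the expected work of the round by $CN_Aq^{3r+9}k^{-r-2}$.

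*Keeping $\Delta\le CR$.* Use the grids given by $\mu_0=\lceil T/k_0\rceil$ and $\mu_{j+1}=\min\{2\mu_j,\mu\}$, and let $R_j$ be their radii. Then $R_j\le2R_{j+1}$. On the first grid $\Delta_0\le CR_0$, because $R_0$ is a constant.

Starting from an accuracy $CR_j$, a bounded number of rounds gives the accuracy $4C_2R_j$. Every node of the next set $V_k^+$ is within distance $3R_{j+1}+R_j\le5R_{j+1}$ of the current set $V_k$. Transfer the controls, and take the minimum with the initial table. This gives a table of accuracy $(8C_2+10L)R_{j+1}$ on the next grid.

In all there are $O(q)$ rounds. The controls have $O(qn)$ pieces, so copying them stays within the bound. The final accuracy is $4C_2R$. □

**Remark 4.1** This covers the Bolza cost $\int_t^Tb+f(y(T))$, with $f$ bounded, Lipschitz and independent of $a$. Add the constant $M_b+L_fM_g$ to $b$. The expression inside the supremum becomes nondecreasing in $s$, and the cost changes only by a known multiple of $T-t$.

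# 5 Optimality of the estimates

We consider problems satisfying A₁–A₃ with $M_g=L_g=L_f=1$. A procedure *guarantees* an error if, for each such problem, it achieves that error with probability one.

**Proposition 5.1**

(a) *A procedure that reads the data only on $k\mathbb Z^r\times A$ cannot guarantee an error smaller than $k/4$ on $V_k$.*

(b) *A procedure that reads the data through point evaluations and guarantees the error $\varepsilon$ on $Q$ needs at least $\lfloor1/(6\varepsilon)\rfloor^r$ evaluations for some problem.*

(c) *For $k\le\varepsilon\le1$ there is a problem with $|A|=2$ for which any family of $\varepsilon$-optimal step controls, one for each node of $V_k$, has at least $C^{-1}k^{-r-1}\varepsilon^{-1}$ pieces in total.*

**Proof:** (a) Take one action and $g=(1,0,\dots,0)$. The costs $f=0$ and $f=\operatorname{dist}(x_1,k\mathbb Z)$ agree on the grid. They give $u(0,0)=0$ and $u(0,0)=k/2$.

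(b) Take one action and $g=0$, so that $u=f$. The cube $[0,1]^r$ contains $\lfloor1/(6\varepsilon)\rfloor^r$ disjoint open cubes of side $6\varepsilon$. Suppose that, for $f=0$, fewer evaluations are made with positive probability. Then some fixed cube is missed with positive probability. On that event the output is unchanged if $f$ is replaced by the distance to the complement of this cube. The two value functions differ by $3\varepsilon$ at its centre, a contradiction.

(c) Take $A=\{-1,1\}$, $g=(a,0,\dots,0)$ and $f=\operatorname{dist}(x_1,8\varepsilon\mathbb Z)$. Rapid switching shows that $u=f$. At least $C^{-1}k^{-r-1}$ nodes of $V_k$ have $t\le T/2$ and $f(x)\le\varepsilon$. From such a node, an $\varepsilon$-optimal control keeps $y_1$ in an interval of length $4\varepsilon$. It therefore has at least $T/(8\varepsilon)$ pieces. □

By (a), the rate (16) is optimal up to its logarithm. By (c), the work (17) is optimal in $k$ up to logarithms when each control must be written out piece by piece. For the values alone, or for controls in compressed form, we have only the lower bound (b).

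# 6 Conclusions

Under A₁–A₃, the order $\sqrt k$ is a limitation of the interpolation scheme of [12], not of the minimax problem. The same nodal data give values and controls with error $O(k\log(1/k))$. For a fixed control set, the optimal exponent of $1/\varepsilon$ in the expected work lies between $r$ and $r+2$.

The results are asymptotic. The threshold $k_0$ is very small, the logarithmic factors are large, and we report no numerical experiments. We do not know whether the logarithm in (16) can be removed on the same grid, whether the whole table can be computed deterministically with the work (17), or whether the exponent $r+2$ can be lowered when only values are required.

# 7 Appendix

**Proof of Lemma 1.1:** (a) The inequality $u\ge\min_af(x,a)$ follows by taking $s=0$ in Definition 1.1, and the case $t=T$ is immediate. Let $t<T$. A $c$-safe control has $J\le c$. Conversely, if $J\le c$, the continuous function $s\mapsto\min_af(y(s),a)$ is at most $c$ almost everywhere, hence everywhere. On the null set where $f(y(s),\alpha(s))>c$, replace $\alpha(s)$ by a minimizer. The trajectory is unchanged and the control becomes $c$-safe.

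(b) Let $H'=(T-t')^+\le T+1$, and put $\alpha'(s)=\alpha(\min\{s,H\})$ on $[0,H']$. Let $y$ and $\hat y$ be the trajectories of $\alpha'$ from $x$ and $x'$. Then
$$
f(y(s),\alpha'(s))\le c+L_fM_g(s-H)^+\le c+L_fM_g|t-t'|.
$$
Gronwall's inequality gives $|y(s)-\hat y(s)|\le e^{L_g(T+1)}|x-x'|$. The assertion follows from A₂.

(c) The part of the control after time $s$ is $c$-safe at $(t+s,y(s))$. □

**Proof of Lemma 2.1:** (a) The number $D_i\rho(z)$ is the derivative, at the central point, of the polynomial that interpolates $\rho$ at $z+lke_i$, $|l|\le q$. Since $\rho\in C^{2q+1}$, the error formula for differentiation at an interpolation node gives
$$
|D_i\rho-\partial_i\rho|\le\frac{(q!)^2}{(2q+1)!}\,k^{2q}\sup|\partial_i^{2q+1}\rho|\le(k/2)^{2q}\sup|\partial_i^{2q+1}\rho|.
$$
Here we used $(2q+1)\binom{2q}q\ge4^q$.

For $|z|<R$ and small real $w$,
$$
\rho(z+we_i)=\big(1-(|z|^2+2z_iw+w^2)/R^2\big)^{2q+2}.
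$$
This polynomial has modulus at most $4^{2q+2}$ on the complex circle $|w|=R$. Cauchy's estimate gives
$$
|\partial_i^{2q+1}\rho(z)|\le(2q+1)!\,4^{2q+2}R^{-2q-1},
$$
and the derivative vanishes for $|z|\ge R$. Using $(2q+1)!\le3q\,(2q)^{2q}$, $R=12qk$ and $9^{-q}\le k^2$, we obtain
$$
|D_i\rho-\partial_i\rho|\le\frac{48q}R\Big(\frac{4qk}R\Big)^{2q}=\frac4k\,9^{-q}\le4k.
$$
The assertion about the support follows from $qk\le R$.

(b) We have $|\nabla\rho|\le(4q+4)/R\le1/k$. For $|z|\le k$, Bernoulli's inequality gives $\rho(z)\ge1-(2q+2)/(144q^2)\ge1/2$. Thus $I$ is at least half the volume of a ball of radius $k$. A ball of radius $2R$ then has volume at most $2(24q)^dI\le PI$. □
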